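\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ir}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}

\title{A least-squares proof of the intersection rule for normal cones
with respect to a set and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the intersection rule of
Thinh, Qin and Yao for limiting normal cones with respect to a set. One
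least-squares problem replaces the results based on the extremal principle
that were used before. The same proof shows that one of the two qualification
conditions can be omitted when the two reference sets coincide. We also show
that the optimality condition for problems with equilibrium constraints which
those authors derived from the rule is false as stated, and we prove a
corrected version.
\end{abstract}

\section{Introduction and Preliminaries}

Most calculus rules of variational analysis come from an estimate for the
normals to an intersection of two sets; see \cite[Chapter~3]{Mor06}. Similar
rules have been sought for constructions that take account only of prescribed
directions or of a prescribed set. The directional calculus was developed in
\cite{BGO}, and that of projectional coderivatives in \cite{YMLY}.
Mordukhovich, Wu and Yang \cite{MWY1,MWY2} obtained sum rules for contingent
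coderivatives relative to one convex set, by way of a relative extremal
principle and a relative fuzzy intersection rule. Sum rules for relative
subdifferentials can be found in \cite{TCQ}.

The limiting normal cone $N_{\cC}$ with respect to a closed convex set $\cC$
was introduced in \cite{QTY}. Its calculus is due to Thinh, Qin and Yao
\cite{TQY}, whose central theorem \cite[Theorem~9]{TQY} is the inclusion
\begin{equation}\label{rule}
N_{\cC_1\cap\cC_2}(\bar x,\Omega_1\cap\Omega_2)\subset
N_{\cC_1}(\bar x,\Omega_1)+N_{\cC_2}(\bar x,\Omega_2)
\end{equation}
under two qualification conditions. All the later theorems of \cite{TQY} are
deduced from it. The proof given there, which is the only one we know of, has
three cases. The first quotes the classical intersection rule
\cite[Theorem~3.4]{Mor06}, and each of the other two quotes the fuzzy
intersection rule \cite[Lemma~3.1]{Mor06}. Both quoted results are derived
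from the extremal principle.

Our goal is to prove \eqref{rule} directly from the definitions. We minimize a
sum of three squared distances over a point of each of the two sets and a free
point $y$. The first two points are projections of $y$, which produces the
normal vectors. The point $y$ is a weighted average, which tells us when these
vectors point into the reference sets.

The principal application in \cite{TQY} concerns the problem
\begin{equation}\label{mpec}
\min f(x)\quad\text{subject to}\quad 0\in G(x),\quad x\in\cC_1\cap\cC_2,
\tag{MPEC}
\end{equation}
where $f:\R^n\to\R\cup\{\infty\}$ and $G:\R^n\rightrightarrows\R^m$. It is
asserted in \cite[Theorem~13]{TQY} that the multiplier of the constraint
$0\in G(x)$ can be taken to be zero. This assertion is false, so we prove a
corrected statement in its place. Specifically, the paper does the following.
\begin{itemize}
\item It proves \eqref{rule} under the hypotheses of \cite[Theorem~9]{TQY},
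quoting no result of variational analysis (Lemma~\ref{lem} and
Theorem~\ref{main}).
\item It removes, in the same proof, the normal-densed condition when
$\cC_1=\cC_2$.
\item It gives a counterexample to \cite[Theorem~13]{TQY}, a multiplier rule
that does hold under the hypotheses of that theorem, and a condition under
which the multiplier can be taken to be zero (Example~\ref{counter} and
Theorem~\ref{opt}).
\end{itemize}

All spaces are finite dimensional. The cones below are unchanged by passing to
an equivalent norm, so we work with the Euclidean one. We write $\B(x,r)$ for
the closed ball, and $\ir$, $\bd$, $\co$ for the interior, boundary and convex
hull. The index $i$ takes the values $1,2$. For $x\in A\subset\R^n$, the
\emph{Fr\'echet normal cone} $\hat N(x,A)$ consists of the vectors $x^*$ such
that every $\varepsilon>0$ admits $\delta>0$ with
\[
\langle x^*,a-x\rangle\le\varepsilon\|a-x\|\quad
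\text{for all } a\in A\cap\B(x,\delta).
\]
We also put $\cR(x,A):=\{x^*\mid x+tx^*\in A\text{ for some }t>0\}$. If $A$ is
convex and $x^*\in\cR(x,A)$, then $x+tx^*\in A$ for all small $t>0$.

\section{Normal Cones and Qualification Conditions with respect to a Set}

This section collects the notions from \cite{TQY} that are needed to state the
rule.

\begin{definition}[{\cite[Definition~2]{TQY}}]
Let $\Omega,\cC\subset\R^n$ with $\cC$ closed and convex. The \emph{Fr\'echet
normal cone with respect to} $\cC$ at $x\in\Omega\cap\cC$ is
\[
\hat N_{\cC}(x,\Omega):=\hat N(x,\Omega\cap\cC)\cap\cR(x,\cC).
\]
The \emph{limiting normal cone with respect to} $\cC$, written
$N_{\cC}(\bar x,\Omega)$, is the set of limits of sequences
$x_k^*\in\hat N_{\cC}(x_k,\Omega)$ with $x_k\in\Omega\cap\cC$ and
$x_k\to\bar x$.
\end{definition}

The next two conditions are those of \cite[Definition~7]{TQY}, with limits of
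vectors from $\hat N_{\cC_i}$ written as elements of $N_{\cC_i}$.

\begin{definition}\label{qc}
Let $\Omega:=\Omega_1\cap\Omega_2$, $\cC:=\cC_1\cap\cC_2$ and
$\bar x\in\Omega\cap\cC$.

(i) The \emph{limiting qualification condition} with respect to
$\{\cC_1,\cC_2\}$ at $\bar x$ is
\begin{equation}\label{lqc}
N_{\cC_1}(\bar x,\Omega_1)\cap\big[-N_{\cC_2}(\bar x,\Omega_2)\big]=\{0\}.
\tag{LQC}
\end{equation}

(ii) The sets $\{\Omega_1,\Omega_2\}$ are \emph{normal-densed} in
$\{\cC_1,\cC_2\}$ at $\bar x$ if the following holds. Suppose that
$a_{ik}\in\Omega_i\cap\cC_i$ and $x_k\in\Omega\cap\bd\cC$ tend to $\bar x$,
and that
\[
\hat N(a_{ik},\Omega_i\cap\cC_i)\ni u_{ik}\to u_i,\qquad
\cR(x_k,\cC)\ni v_k\to u_1+u_2 .
\]
Then there are $\tilde u_i\in N_{\cC_i}(\bar x,\Omega_i)$ with
$\tilde u_1+\tilde u_2=u_1+u_2$, and with $(\tilde u_1,\tilde u_2)\ne0$ if
$(u_1,u_2)\ne0$.
\end{definition}

\section{The Intersection Formula for Normal Cones with respect to a Set}

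We first split a Fr\'echet normal to an intersection into two normals that
point towards a common point $y$.

\begin{lemma}\label{lem}
Let $A_1,A_2\subset\R^n$ be closed, $x\in A_1\cap A_2$,
$x^*\in\hat N(x,A_1\cap A_2)$ and $\varepsilon>0$. For every sufficiently
small $t>0$ there are $s>0$ and points
\[
a_i\in A_i\cap\B(x,\varepsilon),\qquad
y\in\co\{x+tx^*,a_1,a_2\}\cap\B(x,\varepsilon)
\]
such that the vectors $u_i:=s(y-a_i)$ satisfy $u_i\in\hat N(a_i,A_i)$ and
$\|u_1+u_2-x^*\|\le\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $x=0$. Choose $\delta\in(0,\varepsilon)$ such that
$\langle x^*,w\rangle\le\frac{\varepsilon}{3}\|w\|$ for all
$w\in A_1\cap A_2\cap\B(0,\delta)$, and let $t>0$ satisfy
$2t\|x^*\|\le\delta$. For $j=1,2,\dots$, let $(y_j,a_{1j},a_{2j})$ minimize
the continuous coercive function
\begin{equation}\label{ls}
\|y-tx^*\|^2+j\|y-a_1\|^2+j\|y-a_2\|^2
\end{equation}
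over $\R^n\times A_1\times A_2$. Comparison with $(0,0,0)$ gives
\[
\|y_j\|^2+j\|y_j-a_{1j}\|^2+j\|y_j-a_{2j}\|^2\le 2t\langle x^*,y_j\rangle .
\]
Hence $\|y_j\|\le\delta$ and $j\|y_j-a_{ij}\|^2\le\delta^2$. Along a
subsequence, the three points therefore have a common limit
$w\in A_1\cap A_2\cap\B(0,\delta)$, and
\[
\|w\|^2\le2t\langle x^*,w\rangle\le\tfrac23\,t\varepsilon\|w\|.
\]
So we can fix $j$ for which all three points have norm less than
$\min\{\varepsilon,t\varepsilon\}$. Call them $y,a_1,a_2$, and put $s:=j/t$.

Since $a_i$ is a point of $A_i$ nearest to $y$, we have
$2\langle y-a_i,a-a_i\rangle\le\|a-a_i\|^2$ for all $a\in A_i$. Thus
$u_i\in\hat N(a_i,A_i)$. Since the gradient of \eqref{ls} in $y$ vanishes,
\[
y=\frac{tx^*+ja_1+ja_2}{1+2j}\qquad\text{and}\qquad u_1+u_2=x^*-\frac yt .
\]
These identities give the remaining assertions.
\end{proof}

Under assumption (a), the following result is \cite[Theorem~9]{TQY}.

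\begin{theorem}[intersection rule]\label{main}
Let $\Omega_i,\cC_i\subset\R^n$, $\Omega:=\Omega_1\cap\Omega_2$,
$\cC:=\cC_1\cap\cC_2$ and $\bar x\in\Omega\cap\cC$. Suppose that each $\cC_i$
is closed and convex, and that each $\Omega_i\cap\cC_i$ is locally closed
around $\bar x$. Assume \eqref{lqc} and one of the following:

{\rm (a)} $\{\Omega_1,\Omega_2\}$ are normal-densed in $\{\cC_1,\cC_2\}$ at
$\bar x$;

{\rm (b)} $\cC_1=\cC_2$.

\noindent Then
\[
N_{\cC}(\bar x,\Omega)\subset
N_{\cC_1}(\bar x,\Omega_1)+N_{\cC_2}(\bar x,\Omega_2).
\]
\end{theorem}

\begin{proof}
Take a closed ball $U$ centered at $\bar x$ such that the sets
$A_i:=\Omega_i\cap\cC_i\cap U$ are closed. Intersecting with $U$ does not
change Fr\'echet normals at points of $\ir U$.

Let $x^*\in N_{\cC}(\bar x,\Omega)$ be the limit of
$x_k^*\in\hat N_{\cC}(x_k,\Omega)$, where $x_k\to\bar x$ and
$x_k\in\Omega\cap\cC\cap\ir U$. Choose positive numbers $\varepsilon_k\to0$
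such that $\B(x_k,\varepsilon_k)\subset\ir U$ and
\begin{equation}\label{eps}
\B(x_k,\varepsilon_k)\subset\cC\quad\text{whenever }x_k\in\ir\cC .
\end{equation}
Apply Lemma~\ref{lem} to $(x_k,x_k^*,\varepsilon_k)$, with $t_k$ so small that
$x_k+t_kx_k^*\in\cC$, to obtain $a_{ik}$, $y_k$ and $u_{ik}$. Put
$\lambda_k:=(1+\|u_{1k}\|+\|u_{2k}\|)^{-1}$. After passing to a subsequence,
$\lambda_k(1,u_{1k},u_{2k})$ converges to a triple with
\begin{equation}\label{triple}
(\lambda,u_1,u_2)\ne0,\qquad \lambda\ge0,\qquad u_1+u_2=\lambda x^* .
\end{equation}

We claim that \eqref{triple} can be satisfied with
$u_i\in N_{\cC_i}(\bar x,\Omega_i)$. If $y_k\in\cC$, then $\lambda_ku_{ik}$,
being a positive multiple of $y_k-a_{ik}$, lies in $\cR(a_{ik},\cC_i)$ and
hence in $\hat N_{\cC_i}(a_{ik},\Omega_i)$. So the claim holds if $y_k\in\cC$
for infinitely many $k$. Under (b) this is always so, because
$y_k\in\co\{x_k+t_kx_k^*,a_{1k},a_{2k}\}\subset\cC$. Otherwise (a) holds, and
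\eqref{eps} shows that $x_k\in\bd\cC$ for all large $k$. Then
Definition~\ref{qc}(ii), applied to $\lambda_ku_{ik}$ and
$v_k:=\lambda_kx_k^*$, replaces $(u_1,u_2)$ by a pair as claimed.

If $\lambda=0$, then \eqref{lqc} forces $u_1=u_2=0$, contrary to
\eqref{triple}. Hence $\lambda>0$, and $x^*=u_1/\lambda+u_2/\lambda$ is the
required decomposition.
\end{proof}

\begin{remark}
(i) If $\cC_2$ is a neighborhood of $\bar x$, then by definition
$N_{\cC}(\bar x,\Omega)=N_{\cC_1}(\bar x,\Omega)$, and
$N_{\cC_2}(\bar x,\Omega_2)$ is the ordinary limiting normal cone. This gives
the second assertion of \cite[Theorem~9]{TQY}.

(ii) The ingredients of the proof have well-known antecedents. Decoupling by a
quadratic penalty is the usual route to fuzzy sum rules \cite{BZ,CLSW}, and
distances to several sets are minimized together in the proof of the
finite-dimensional extremal principle \cite[Chapter~2]{Mor06}. Projecting
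$x+tx^*$ is the standard way to approximate Fr\'echet normals by proximal
ones; see \cite[Theorem~1.6]{Mor06} and \cite[Proposition~2]{TQY}. The final
argument that $\lambda>0$ follows \cite{Mor06,TQY}. What we add is their
combination in \eqref{ls} and the use of the position of $y$ to control the
cones $\cR(\cdot,\cC_i)$. The closest earlier results to case (b) are the sum
rules for one reference set in \cite{MWY1,MWY2}, which concern contingent
coderivatives in reflexive spaces.
\end{remark}

The next example clarifies the roles of (a) and (b).

\begin{example}
(i) Case (b) is not contained in case (a). Let $\cC_1=\cC_2=\cC$ be a plane
through $\bar x=0$ in $\R^3$, and let $\Omega_1,\Omega_2$ be distinct lines in
$\cC$ through $0$. Then $N_{\cC}(0,\Omega_i)=\cC\cap\Omega_i^\perp$, so
\eqref{lqc} holds. Condition (a) fails for $a_{ik}=x_k=v_k=0$ and
$u_{1k}=-u_{2k}=e$, where $e$ is a unit normal to $\cC$.

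(ii) One cannot omit both (a) and (b), as a planar form of
\cite[Example~2]{TQY} shows. Let $\Omega_1=\{(x,z)\mid z\ge x\}$,
$\cC_1=\Omega_2=\R^2$ and $\cC_2=\R_+\times\R$. Then
$N_{\cC_1}(0,\Omega_1)=\R_+(1,-1)$ and $N_{\cC_2}(0,\Omega_2)=\{0\}$, whereas
$(0,-1)\in N_{\cC}(0,\Omega)$.
\end{example}

\section{Applications to Problems with Equilibrium Constraints}

Let $\cC_1,\cC_2$ be closed and convex, and let $\bar x$ be feasible for
\eqref{mpec} with $f(\bar x)$ finite. The generalized differentials with
respect to a set used in \cite{TQY} are
\begin{align*}
\partial_{\cC_1}f(\bar x)
&:=\{x^*\mid (x^*,-1)\in N_{\cC_1\times\R}((\bar x,f(\bar x)),\epi f)\},\\
\partial^\infty_{\cC_1}f(\bar x)
&:=\{x^*\mid (x^*,0)\in N_{\cC_1\times\R}((\bar x,f(\bar x)),\epi f)\},\\
D^*_{\cC_2}G(\bar x,0)(y^*)
&:=\{x^*\mid (x^*,-y^*)\in N_{\cC_2\times\R^m}((\bar x,0),\gph G)\}.
\end{align*}
In $\R^n\times\R^m\times\R$, put $\bar p:=(\bar x,0,f(\bar x))$ and
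\[
\Omega_1:=\{(x,y,r)\mid r\ge f(x)\},\qquad \Omega_2:=\gph G\times\R,\qquad
\cD_i:=\cC_i\times\R^{m+1}.
\]
As in \cite{TQY}, the sets $\Omega_i\cap\cD_i$ are assumed to be locally
closed around $\bar p$. Consider the conditions

\smallskip
($q_1$)
$\partial^\infty_{\cC_1}f(\bar x)\cap[-D^*_{\cC_2}G(\bar x,0)(0)]=\{0\}$;

($q_2$) $\{\Omega_1,\Omega_2\}$ are normal-densed in $\{\cD_1,\cD_2\}$ at
$\bar p$.
\smallskip

\noindent According to \cite[Theorem~13]{TQY}, which is restated as
\cite[Theorem~2.3]{TQY2}, a local minimizer at which ($q_1$) and ($q_2$) hold
satisfies
\begin{equation}\label{zero}
0\in\partial_{\cC_1}f(\bar x)+D^*_{\cC_2}G(\bar x,0)(0).
\end{equation}
The first term is printed as $\partial f_{\cC_1}(\bar x)$ in the statement and
as $\partial_{\cC_1}f(\bar x)$ in its proof. The following example, in which
$\cC_1$ is the whole space, refutes both readings.

\begin{example}\label{counter}
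Let $n=m=1$, $\cC_1=\cC_2=\R$, $f(x)=x$ and $G(x)=\{x\}$. The only feasible
point is $\bar x=0$, so it is a minimizer. We have
\[
\partial_{\cC_1}f(0)=\{1\},\qquad \partial^\infty_{\cC_1}f(0)=\{0\},\qquad
D^*_{\cC_2}G(0,0)(y^*)=\{y^*\}.
\]
Thus ($q_1$) holds, and ($q_2$) holds because $\cD_1\cap\cD_2=\R^3$ has no
boundary. But the right-hand side of \eqref{zero} is $\{1\}$. Since $G$ is
Lipschitz, the example also refutes \cite[Proposition~14]{TQY}, the version of
\eqref{zero} for mappings with the Aubin property.
\end{example}

The proof in \cite{TQY} begins by replacing the constraint $0\in G(x)$ with
$y\in G(x)$, where $y$ is a free variable. A minimizer of \eqref{mpec} need
not solve this relaxed problem. Part (i) below is a conclusion that the
original hypotheses do imply, and part (ii) recovers \eqref{zero} for
solutions of the relaxed problem.

\begin{theorem}\label{opt}
Let $\bar x$ be a local minimizer of \eqref{mpec}. Assume $(q_1)$, and assume
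either $(q_2)$ or $\cC_1=\cC_2$.

{\rm (i)} At least one of the following holds:
\begin{align*}
0&\in\partial_{\cC_1}f(\bar x)+D^*_{\cC_2}G(\bar x,0)(y^*)
&&\text{for some }y^*\in\R^m,\\
0&\in\partial^\infty_{\cC_1}f(\bar x)+D^*_{\cC_2}G(\bar x,0)(y^*)
&&\text{for some }y^*\in\R^m\setminus\{0\}.
\end{align*}

{\rm (ii)} If $f(x)\ge f(\bar x)$ for all $(x,y)\in\gph G$ near $(\bar x,0)$
with $x\in\cC_1\cap\cC_2$, then \eqref{zero} holds.
\end{theorem}

\begin{proof}
We may assume that $\bar p=0$. Put $\Omega:=\Omega_1\cap\Omega_2$ and
$\cD:=\cD_1\cap\cD_2$. The variable $y$ is unrestricted in $\Omega_1$ and
$\cD_1$, and $r$ is unrestricted in $\Omega_2$ and $\cD_2$. Hence the
definitions give
\begin{align*}
N_{\cD_1}(0,\Omega_1)
&=\{(x^*,0,-\lambda)\mid (x^*,-\lambda)\in N_{\cC_1\times\R}(0,\epi f)\},\\
N_{\cD_2}(0,\Omega_2)
&=\{(x^*,-y^*,0)\mid x^*\in D^*_{\cC_2}G(0,0)(y^*)\}.
\end{align*}
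So ($q_1$) is \eqref{lqc} for these sets. By Theorem~\ref{main}, whenever
\begin{equation}\label{normal}
(0,-y^*,-\lambda)\in N_{\cD}(0,\Omega),
\end{equation}
there is $x^*$ with $(x^*,-\lambda)\in N_{\cC_1\times\R}(0,\epi f)$ and
$-x^*\in D^*_{\cC_2}G(0,0)(y^*)$.

In case (ii), $r\ge0$ on $\Omega\cap\cD$ near $0$. Thus \eqref{normal} holds
with $(y^*,\lambda)=(0,1)$, and \eqref{zero} follows.

For (i), it suffices to obtain \eqref{normal} with $\lambda\ge0$ and
$(y^*,\lambda)\ne0$. Indeed, if $\lambda>0$, division by $\lambda$ gives the
first alternative, and $\lambda=0$ gives the second. We use the penalty
argument of McShane \cite{McS}. Choose $\rho>0$ such that
$K:=\Omega\cap\cD\cap\B(0,\rho)$ is compact and $r\ge0$ whenever
$(x,0,r)\in K$. Let $p_j=(x_j,y_j,r_j)$ minimize $r+\|x\|^2+j\|y\|^2$ over
$K$. The minimum is at most $0$, so $j\|y_j\|^2\le\rho$. Every cluster point
of $(p_j)$ therefore has the form $(x,0,r)\in K$ with $r+\|x\|^2\le0$, and
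hence $p_j\to0$.

For large $j$ the point $p_j$ is interior to $\B(0,\rho)$, so the negative
gradient $p_j^*:=-(2x_j,2jy_j,1)$ belongs to $\hat N(p_j,\Omega\cap\cD)$. It
also belongs to $\cR(p_j,\cD)$, because the first component of
$p_j+\frac12p_j^*$ is $0\in\cC_1\cap\cC_2$. Any cluster point of
$p_j^*/(1+2j\|y_j\|)$ now gives \eqref{normal} with $\lambda\ge0$ and
$\lambda+\|y^*\|=1$.
\end{proof}

In Example~\ref{counter}, the first alternative of Theorem~\ref{opt}(i) holds
with $y^*=-1$ and with no other multiplier.

\end{document}
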